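# Sample-Optimal Learning of Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete graphical model on $p$ variables can be learned from $O(\log p)$ samples if the parameters around each variable have bounded $\ell_1$-norm. For $L$-body interactions of total strength $\gamma$ and accuracy $\alpha$, the best known general guarantee scales as $e^{4\gamma L}\alpha^{-4}\log p$. In this work, we reduce it to $e^{2\gamma L}\alpha^{-2}\log p$, for arbitrary alphabets and bases and with no bound on the degree. A matching lower bound determines the minimax sample complexity up to a factor depending only on $L$. For Ising models of $\ell_1$-width $\hat\gamma$ and failure probability $\delta$, it is $\Theta(e^{4\hat\gamma}\alpha^{-2}\log(p/\delta))$. Our estimator reads the interactions from the optimal values of convex programs rather than from their minimizers. It runs in time $\widetilde O(p^{2L-1})$. A variant keeps the running time $\widetilde O(p^L)$ of earlier methods, with a sample complexity scaling as $e^{(4L-2)\gamma}\alpha^{-2}\log p$.

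## 1 Introduction

A graphical model records which variables of a large system interact directly. In applications these interactions are usually unknown and must be inferred from observations that are costly to collect. One would like to know how many independent samples are needed, and whether an efficient algorithm can succeed with that many. The answer depends on the number $p$ of variables, the weakest interaction $\alpha$ to be detected, and the total strength $\gamma$ of the interactions acting on one variable.

Chow and Liu [1] gave an efficient method for trees. For Ising models of bounded degree, Santhanam and Wainwright [2] showed that the sample complexity is exponential in $\gamma$, and Bresler [3] found an algorithm with nearly quadratic running time. Interaction screening [4, 5] brought the sample requirement of efficient methods to $e^{6\gamma}\alpha^{-2}\log p$, times a polynomial in the degree. These works place the best possible coefficient of $\gamma$ in the exponent between 1 and 4, and [5] records its value as unknown.

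Higher-order models of bounded degree were treated in [6]. Klivans and Meka [7] replaced the degree bound by an $\ell_1$ bound, at the price of a factor $\alpha^{-4}$. The same power appears in later analyses of logistic regression [8, 9]. The work closest to ours is by Vuffray, Misra and Lokhov [10]. Their algorithm SUPRISE learns models in any basis from a number of samples scaling as $e^{4\gamma L}\alpha^{-4}\log p$. They ask whether $\alpha^{-2}$ can be reached, suggesting an $\ell_1$ penalty as the route, and note that the information-theoretic limit for general models is unknown. To our knowledge both points have remained open. For instance, a 2026 study of Ising models [11] still takes $e^{8\gamma}\alpha^{-4}\log p$ as its benchmark.

In this work, we settle both points with a different estimator. We express each interaction through Kullback–Leibler divergences between conditional distributions, and estimate each divergence by the optimal value of an $\ell_1$-constrained convex program. The usual curvature argument locates the minimizer of such a program only to order $n^{-1/4}$ from $n$ samples. Convexity alone locates its value to order $n^{-1/2}$. A second stage removes the remaining polynomial dependence on the width, and a lower bound shows that the result is optimal. In particular, the optimal coefficient of $\gamma$ for Ising models is 4.

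Several ingredients come from elsewhere. Our objective is the empirical Donsker–Varadhan functional, known in density-ratio estimation as KLIEP [12] and used to compare two Markov networks in [13, 14]. Estimation of a divergence by an optimal value was developed in [15]. Comparing two letters at a single site appears in [7], and our fast variant adapts the multiplicative updates of that paper. The final step of that variant is a one-step bias correction of the kind used in semiparametric statistics [14, 16, 17]. The lower bound hides a perturbation on rare configurations, as in [2, 18]. What we add is the reduction of model selection to optimal values, the second stage, and the resulting sharp bounds.

## 2 Problem formulation

We work in the setting of [10], which this Section recalls.

### 2.1 Family of models

Each variable $\sigma_i$, $i\in[p]$, takes values in an alphabet $\mathcal A_i$ with at most $q$ letters, where $q\ge2$. The distribution is

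$$\mu(\sigma)=\frac1Z e^{H(\sigma)},\qquad H=\sum_{k}\theta_k^*f_k .$$

The known basis function $f_k$ depends on the variables in a nonempty set $\partial k$ of size at most $L$, where $L\ge2$. Each vertex lies in $\partial k$ for at most $K$ indices $k$.

Let $\mathsf E_i$ denote the uniform average over $\sigma_i$. For a known prior $\hat\gamma$, called the width, we assume that

$$\|(1-\mathsf E_i)f_k\|_\infty\le1,\qquad \sum_{k:\,i\in\partial k}|\theta^*_k|\le\hat\gamma\qquad\text{for all } i,k. \tag{1}$$

The interaction strength is $\gamma=\max_i\|(1-\mathsf E_i)H\|_\infty\le\hat\gamma$. Changing one variable changes $f_k$ by at most $2$ and $H$ by at most $2\gamma$. For a failure probability $\delta\in(0,1)$ we set

$$\Gamma=1+2L\hat\gamma,\qquad \ell=\log\frac{pK^3(16q)^{2L}}{\delta}.$$

### 2.2 Model selection problem

The sets $\partial k$ are called *candidates*, and there are at most $pK$ of them. The *structure* $\mathbb S$ consists of the inclusion-maximal sets in $\{\partial k:\theta_k^*\ne0\}$. A candidate is *exposed* if it is not strictly contained in a member of $\mathbb S$. All members of $\mathbb S$ and all candidates of size $L$ are exposed.

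For a candidate $c$, let $\mathcal A_c=\prod_{i\in c}\mathcal A_i$ and define

$$\Pi_c=\prod_{i\in c}(1-\mathsf E_i),\qquad \theta_c^*=(\theta_k^*)_{\partial k=c},\qquad J_c=\sum_{k:\,\partial k=c}\theta^*_k\,\Pi_cf_k .$$

We call the table $J_c:\mathcal A_c\to\mathbb R$ the *interaction* on $c$. Since $\Pi_cf_k=0$ unless $c\subseteq\partial k$,

$$\Pi_cH=J_c\qquad\text{for every exposed } c. \tag{2}$$

An exposed candidate outside $\mathbb S$ has $\theta_c^*=0$ and $J_c=0$.

**Definition 1 (Model selection).** Given $\hat\gamma$ and $n$ independent samples from $\mu$, estimate the interactions of all exposed candidates, and recover $\mathbb S$ when each of its members has intensity at least $\alpha$. The intensity of $c$ is measured either by $\|J_c\|_\infty$ or by $\|\theta_c^*\|_2$.

For binary models in the monomial basis the two measures coincide.

### 2.3 A condition for parameter recovery

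Estimating $J_c$ needs no further assumption. Passing from $J_c$ to $\theta_c^*$ requires a nondegenerate basis. Write $\|\cdot\|_{\rm rms}$ for the root mean square of a table.

**Condition 1.** There is $\lambda>0$ such that, for each candidate $c$, the vector $\theta^*_c$ lies in a known subspace $\mathcal Y_c$ on which

$$\Big\|\sum_{\partial k=c}x_k\Pi_cf_k\Big\|_{\rm rms}^2\ge\lambda\|x\|_2^2 .$$

This is the counterpart of the nonsingular parametrization of cliques in [10]. The quadratic form defining their constant $\rho_{\rm NPC}$ is at most the sum of the squared entries of the table. Their inequality on $\mathcal Y_c$ therefore implies ours with $\lambda=\rho_{\rm NPC}\,q^{-L}$.

## 3 Estimating interactions from optimal values

This Section introduces the estimator and states its error bounds.

### 3.1 Value-based interaction strength estimator

Fix a set $c$ of at most $L$ vertices and two configurations $a,b\in\mathcal A_c$. Write $y=\sigma_{\setminus c}$, and let $P[\cdot]$ be the expectation over $y$ given $\sigma_c=a$. Define the log-ratio and the *contrast*

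$$R(y)=H(b,y)-H(a,y),\qquad V_{c,a}(b)=P[R].$$

By (2), applying $\Pi_c$ in the argument $b$ gives

$$\Pi_cV_{c,a}=J_c\qquad\text{for every exposed $c$ and every } a. \tag{3}$$

The contrast is a divergence in disguise:

$$V_{c,a}(b)=\log\frac{\mu(\sigma_c=b)}{\mu(\sigma_c=a)}-\mathrm{KL}\big(\mu(y\mid a)\,\big\|\,\mu(y\mid b)\big).$$

For each $k$ with $\partial k\cap c\neq\emptyset$, define a feature

$$\varphi_k(y)=\frac{f_k(b,y)-f_k(a,y)}{2|\partial k\cap c|}\in[-1,1],$$

and let $\mathcal F_{a,b}=\{\sum_kw_k\varphi_k:\|w\|_1\le\Gamma\}$. There are at most $LK$ features. We have $R\in\mathcal F_{a,b}$, because (1) gives $\sum_k2|\partial k\cap c|\,|\theta_k^*|\le2L\hat\gamma$.

Let $N$ be the number of samples with $\sigma_c=a$, and put

$$A[F]=\frac1N\sum_{t:\,\sigma_c^{(t)}=a}F(y^{(t)}),\qquad B[F]=\frac1N\sum_{t:\,\sigma_c^{(t)}=b}F(y^{(t)}).$$

Both sums are divided by the same $N$. Our objective is the convex function

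$$\mathcal L(r)=A[r]+\log B[e^{-r}],\qquad r\in\mathcal F_{a,b}. \tag{4}$$

The *value-based interaction strength estimator* (VALISE) treats each candidate $c$ separately. It takes as *anchor* $a$ a most frequent value of $\sigma_c$ in the sample. For each $b$, it finds $\hat r\in\mathcal F_{a,b}$ minimizing (4) to within $\varepsilon/2$ and returns $\widehat V_c(b)=\mathcal L(\hat r)$. If no sample has $\sigma_c=b$, the output is arbitrary.

### 3.2 Error bound on contrast estimation with VALISE

We call an output *$\varepsilon$-accurate* if $\|\widehat V_c-V_{c,a}\|_\infty\le\varepsilon$ for every candidate $c$ and its anchor $a$. Throughout, $0<\varepsilon\le1$. Running times are stated for fixed $L,q,\hat\gamma,\varepsilon,\delta$, with $n$ at the stated threshold and unit cost for evaluating a basis function.

**Theorem 1 (Error bound for VALISE).** *If*

$$n\ge2^{14}\,\Gamma^2\,\frac{q^Le^{2\gamma L}}{\varepsilon^2}\,\ell,$$

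*then VALISE is $\varepsilon$-accurate with probability at least $1-\delta$. Its running time is $\widetilde O(pK^2)$.*

The proof is in Appendix A. The estimator does not need to know $\gamma$, and a loose prior $\hat\gamma$ costs only a quadratic factor.

### 3.3 Sharp and fast variants

The factor $\Gamma^2$ can be removed in the worst case. Contrasts that change fewer than $L$ variables are easier to estimate by an exponential factor, which absorbs $\Gamma^2$. Their minimizers also approximate the remaining log-ratios up to an additive constant. A second stage estimates that constant.

**Theorem 2 (Sharp variant).** *There are a constant $C_L$, depending only on $L$, and an algorithm with running time $\widetilde O(pK^2)$ that is $\varepsilon$-accurate with probability at least $1-\delta$ whenever*

$$n\ge C_L\,\frac{q^Le^{2\hat\gamma L}}{\varepsilon^2}\,\ell .$$

Alternatively, one can save time by sharing single-site estimates among all candidates.

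**Theorem 3 (Fast variant).** *Suppose that an upper bound on the interaction strength, also denoted $\gamma$, is known. There is an algorithm with running time $\widetilde O(pK)$ that is $\varepsilon$-accurate with probability at least $1-\delta$ whenever*

$$n\ge C_L\,(1+\hat\gamma)^2(1+\gamma)^2\,\frac{q^{2L}e^{(4L-2)\gamma}}{\varepsilon^2}\,\ell .$$

The two algorithms are described and analyzed in Appendices B and C.

## 4 Structure identification and parameter estimation

We now turn accurate contrasts into a solution of the model selection problem, and show that the resulting sample complexity is optimal.

### 4.1 From contrasts to structure and parameters

> **Algorithm 1.**
> 1. Compute $\widehat V_c$ for every candidate, using VALISE or one of its variants.
> 2. Set $\widehat J_c=\Pi_c\widehat V_c$. Under Condition 1, let $\widehat\theta_c$ minimize $\|\widehat J_c-\sum_kx_k\Pi_cf_k\|_{\rm rms}$ over $x\in\mathcal Y_c$.
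> 3. Keep the candidates whose estimated intensity exceeds $\alpha/2$. Return the inclusion-maximal ones as $\widehat{\mathbb S}$.

**Theorem 4 (Reconstruction guarantees).** *Suppose that Step 1 is $\varepsilon$-accurate.*

1. *If $\varepsilon\le2^{-L}\alpha/3$, then $\|\widehat J_c-J_c\|_\infty\le\alpha/3$ for every exposed $c$.*
2. *If Condition 1 holds and $\varepsilon\le\sqrt\lambda\,\alpha/3$, then $\|\widehat\theta_c-\theta_c^*\|_2\le\alpha/3$ for every exposed $c$.*

*In either case, $\widehat{\mathbb S}=\mathbb S$ if all members of $\mathbb S$ have intensity at least $\alpha$ in the corresponding norm. In particular, for $\sqrt\lambda\,\alpha\le1$, the conclusions of case 2 hold for VALISE with probability at least $1-\delta$ once*

$$n\ge2^{18}(1+2L\hat\gamma)^2\,\frac{q^Le^{2\gamma L}}{\lambda\,\alpha^2}\,\ell . \tag{5}$$

For comparison, the main theorem of [10] requires

$$n\ge2^{14}\,\hat\gamma^2(1+\hat\gamma)^2\,\frac{q^{2(L-1)}e^{4\gamma L}}{\rho_{\rm NPC}^2\,\alpha^4}\log\frac{4pLK^2}{\delta}.$$

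Thus (5) replaces $e^{4\gamma L}\alpha^{-4}$ by its square root.

### 4.2 Optimality

**Theorem 5 (Lower bound).** *Let $p>L$, $\delta\le1/4$ and $\alpha\le2^{-L-1}\min(1,\hat\gamma)$. For each $q\ge2$ there is a basis with $K\le p^{L-1}$ for which the following holds. Suppose an algorithm recovers $\mathbb S$ with probability at least $1-\delta$ for all models satisfying (1) and $\min_{c\in\mathbb S}\|J_c\|_\infty\ge\alpha$. Then*

$$n\ge\frac1{8(12e)^L}\,\frac{q^Le^{2\hat\gamma L}}{\alpha^2}\log\frac p\delta .$$

*For $q=2$ one may take the monomial basis. For $q=L=2$ and $p\ge12$, the bound holds up to an absolute constant even for Ising models with no external field and degree at most three.*

**Corollary 1 (Minimax sample complexity).** *In the range of Theorem 5, the optimal number of samples for recovering the structure of binary $L$-wise models of width $\hat\gamma$ in the monomial basis is*

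$$\Theta_L\!\left(e^{2\hat\gamma L}\alpha^{-2}\log(p/\delta)\right).$$

*For $q\le p$ and intensity $\|J_c\|_\infty$, the worst case over bases with $K\le(pq)^L$ is $\Theta_L(q^Le^{2\hat\gamma L}\alpha^{-2}\log(p/\delta))$.*

Theorems 4 and 5 are proved in Appendix D. Corollary 1 and Table 1 are derived in Appendix E.

**Table 1.** Samples sufficient for structure recovery with intensity $\|\theta_c^*\|_2$. Logarithms, polynomials in $\hat\gamma$, and factors depending only on $L$ are omitted.

| Model | SUPRISE [10] | Fast variant | VALISE |
|---|---|---|---|
| Ising | $e^{8\gamma}\alpha^{-4}$ | $e^{6\gamma}\alpha^{-2}$ | $e^{4\gamma}\alpha^{-2}$ |
| Binary, order $L$ | $e^{4\gamma L}\alpha^{-4}$ | $e^{(4L-2)\gamma}\alpha^{-2}$ | $e^{2\gamma L}\alpha^{-2}$ |
| Pairwise, indicator basis | $q^4e^{12\gamma}\alpha^{-4}$ | $q^6e^{6\gamma}\alpha^{-2}$ | $q^4e^{4\gamma}\alpha^{-2}$ |
| Order $L$, indicator basis | $q^{2L}e^{4\gamma(L+1)}\alpha^{-4}$ | $q^{3L}e^{(4L-2)\gamma}\alpha^{-2}$ | $q^{2L}e^{2\gamma L}\alpha^{-2}$ |
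| Running time | $\widetilde O(p^L)$ | $\widetilde O(p^L)$ | $\widetilde O(p^{2L-1})$ |

A remark in [10] lowers its Ising entry to $e^{6\gamma}\alpha^{-4}$. VALISE improves on that bound as well, and on the exponent $6\gamma$ obtained in [4, 5] under a degree bound.

## 5 Conclusion and future work

For fixed interaction order, we have determined the minimax sample complexity of learning discrete graphical models of bounded width, and attained it in time polynomial in $p$. The hard instances are sparse, so allowing unbounded degree costs only a constant factor in samples.

Several questions remain. We do not know whether the optimal sample complexity can be reached in time $\widetilde O(p^L)$. Our constants in $L$ do not match. The dependence on $q$ is optimal in the worst case over bases, but the bound of [10] can depend on $q$ more mildly when $\rho_{\rm NPC}$ grows with $q$. Finally, our guarantees hold clique by clique, and we do not improve the $\ell_2$ bounds of [10] that aggregate over the edges of colorable pairwise models.

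## References

[1] C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.

[2] N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

[3] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[4] M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

[5] A. Lokhov, M. Vuffray, S. Misra and M. Chertkov. Optimal structure and parameter learning of Ising models. *Science Advances*, 2018.

[6] L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.

[7] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

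[8] S. Wu, S. Sanghavi and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*, 2019.

[9] J. Gaitonde and E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024.

[10] M. Vuffray, S. Misra and A. Lokhov. Efficient learning of discrete graphical models. *NeurIPS*, 2020.

[11] A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[12] M. Sugiyama, T. Suzuki, S. Nakajima, H. Kashima, P. von Bünau and M. Kawanabe. Direct importance estimation for covariate shift adaptation. *Ann. Inst. Statist. Math.*, 2008.

[13] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.*, 2017.

[14] B. Kim, S. Liu and M. Kolar. Two-sample inference for high-dimensional Markov networks. arXiv:1905.00466, 2019.

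[15] X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.

[16] E. Tchetgen Tchetgen, J. Robins and A. Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 2010.

[17] E. Smucler, A. Rotnitzky and J. Robins. A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737, 2019.

[18] J. Haah, R. Kothari and E. Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. *Nature Physics*, 2024.

[19] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.*, 2003.

# Appendices

Appendix A analyzes VALISE, and Appendices B and C analyze its variants. Appendix D proves the reconstruction guarantee and the lower bound. Appendix E treats the special cases.

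We use two published facts besides standard concentration and information inequalities.

- The function $\psi(z)=e^{-z}-1+z$ satisfies $\psi(z)\ge z^2/(2+|z|)$ for all real $z$ [4].
- Consider a convex function on the $\ell_1$-ball of radius $\rho$ in $\mathbb R^m$ whose subgradients have sup-norm at most $G$. Entropic descent minimizes it to within $\epsilon$ in $O(1+G^2\rho^2\epsilon^{-2}\log 2m)$ steps [19].

## A Proof of the error bound for VALISE

Call $a\in\mathcal A_c$ *heavy* if $\pi:=\mu(\sigma_c=a)\ge q^{-L}/2$, and set $\eta=\sqrt{2q^L\ell/n}$.

**Proposition 1 (Concentration).** *Fix $c,a,b$ with $a$ heavy. Let $M\ge1$ satisfy $M\eta^2\le1/16$, and let $U$ be a fixed function with $|U|\le M$ and $P[e^R|U|]\le1$. With probability at least $1-4e^{-\ell}$, we have $N\ge n\pi/2$ and*

$$|B[U]-P[e^RU]|\le8\sqrt M\,\eta .$$

We use two special cases repeatedly. Let $|F|\le1$. Taking $b=a$ gives $|A[F]-P[F]|\le8\eta$. If $a$ and $b$ differ in at most $d$ places, we may take $U=e^{-R}F$ and $M=e^{2\gamma d}$. Together these give

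$$|A[F]-P[F]|\le\zeta,\qquad|B[e^{-R}F]-P[F]|\le\zeta \tag{6}$$

for any $\zeta$ with $8e^{\gamma d}\eta\le\zeta\le2$.

**Proposition 2 (Stability of the optimal value).** *Suppose that (6) holds with $\zeta\le1/2$ for $F=1$ and for every $F=\varphi_k$. Then*

$$V_{c,a}(b)-9\Gamma\zeta\le\min_{\mathcal F_{a,b}}\mathcal L\le V_{c,a}(b)+3\Gamma\zeta .$$

**Union bound.** The following count serves for Theorems 1–3. An anchor occurs at least $nq^{-L}$ times. By the Chernoff bound, a given configuration that is not heavy does so with probability at most $e^{-nq^{-L}/6}\le e^{-\ell}$. There are at most $pKq^L$ configurations to consider.

We apply Proposition 1 to all triples $(c,a,b)$ with $a$ heavy, so choosing the anchor from the data causes no difficulty. There are at most $pKq^{2L}$ triples, and no proof uses more than $16^LK^2$ applications per triple. Appendix C adds at most $pq^2$ failure events of probability $e^{-\ell}$. By the definition of $\ell$, the total failure probability is below $\delta$. We work outside these events from now on.

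**Proof of Theorem 1.** Let $\zeta=8e^{\gamma L}\eta$. Since $81\cdot128\le2^{14}$, the assumption on $n$ gives $9\Gamma\zeta\le\varepsilon$. Propositions 1 and 2 yield

$$-\varepsilon\le\widehat V_c(b)-V_{c,a}(b)\le\varepsilon/3+\varepsilon/2 .$$

Each partial derivative of (4) in $w$ is a difference of two averages of a feature, so it is bounded by $2$. Entropic descent therefore needs $O(\Gamma^2\varepsilon^{-2}\log 2LK)$ steps, each of cost $O(nLK)$. There are at most $pKq^L$ programs. ∎

### A.1 Concentration

**Proof of Proposition 1.** Let $X=\mathbf 1\{\sigma_c=b\}U(y)$. Since $\mu(b,y)=e^{R(y)}\mu(a,y)$, we have $\mathbb EX=\pi P[e^RU]$ and $\mathbb EX^2\le\pi M$. Also $|X-\mathbb EX|\le2M$ and $\ell/(n\pi)\le\eta^2$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,

$$\Big|\frac N{n\pi}B[U]-P[e^RU]\Big|\le\sqrt{2M}\,\eta+\tfrac23M\eta^2\le2\sqrt M\,\eta .$$

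The same argument for $\mathbf 1\{\sigma_c=a\}$ gives $|N/(n\pi)-1|\le2\eta\le1/2$. As $|P[e^RU]|\le1$, the error of $B[U]$ is at most $2(2\sqrt M\eta+2\eta)\le8\sqrt M\eta$. ∎

### A.2 Stability of the optimal value

**Proof of Proposition 2.** By (6), $|B[e^{-R}]-1|\le\zeta$. Hence $Q[F]=B[e^{-R}F]/B[e^{-R}]$ is a well-defined expectation. For $|F|\le1$,

$$|Q[F]-B[e^{-R}F]|=|Q[F]|\,\big|1-B[e^{-R}]\big|\le\zeta .$$

Every such $F$ that satisfies (6) therefore satisfies

$$|Q[F]-P[F]|\le2\zeta,\qquad|Q[F]-A[F]|\le3\zeta. \tag{7}$$

For $r\in\mathcal F_{a,b}$, put $\Delta=r-R$ and $\bar\Delta=\Delta-Q[\Delta]$. Then

$$\mathcal L(r)-\mathcal L(R)=\big(A[\Delta]-Q[\Delta]\big)+\log Q[e^{-\bar\Delta}]. \tag{8}$$

The coefficients of $\Delta$ have $\ell_1$-norm at most $2\Gamma$, so the first term is at least $-6\Gamma\zeta$. The second is nonnegative by Jensen's inequality. Since $R$ is feasible,

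$$\mathcal L(R)-6\Gamma\zeta\le\min\mathcal L\le\mathcal L(R).$$

Finally,

$$|\mathcal L(R)-P[R]|\le|A[R]-P[R]|+|\log B[e^{-R}]|\le\Gamma\zeta+2\zeta\le3\Gamma\zeta .\qquad∎$$

## B The sharp variant

Split the sample into two halves, and let $n$ now denote the size of each. In this Appendix, $C$ denotes constants depending only on $L$. Put

$$\zeta=8e^{\hat\gamma L}\eta,\qquad\zeta'=e^{-\hat\gamma}\zeta,\qquad s=1+\hat\gamma/2 .$$

Taking $C_L$ large makes $\zeta/\varepsilon$ smaller than any prescribed constant depending on $L$. It therefore suffices to reach error $C\zeta$ when $\zeta$ is small.

**Proposition 3 (Accuracy of the minimizer).** *Suppose that (6) holds with $\zeta'$ in place of $\zeta$ for all $F\in\{1,\varphi_k,\varphi_k\varphi_{k'}\}$, and that $7\Gamma\zeta'\le1$. If $\hat r\in\mathcal F_{a,b}$ satisfies $\mathcal L(\hat r)\le\min\mathcal L+\Gamma\zeta'$, then $\operatorname{Var}_P(\hat r-R)\le116\,\Gamma^2\zeta'$.*

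**First stage.** Choose the anchors from the first half. On that half, solve (4) to within $\Gamma\zeta'$ for every $b$ that differs from the anchor in at most $L-1$ places. For these pairs (6) holds with $\zeta'$. By Proposition 2, their contrasts are estimated to within $9\Gamma\zeta'\le C\zeta$.

It remains to treat $|c|=L$ with $b$ differing from $a$ everywhere. For $T\subseteq c$, let $b^T$ agree with $b$ on $T$ and with $a$ elsewhere. Let $R_T$ be the log-ratio of the pair $(a,b^T)$, so that $R_\emptyset=0$ and $R_c=R$.

The alternating sum $\sum_{T\subseteq c}(-1)^{L-|T|}R_T$ cancels every basis function with $\partial k\not\supseteq c$. The remaining ones have $\partial k=c$, so the sum is constant in $y$. From the first-stage solutions $\hat r_T$, define

$$\widetilde R=-\sum_{\emptyset\ne T\subsetneq c}(-1)^{L-|T|}\hat r_T,\qquad t^*=P[R-\widetilde R],\qquad D=R-\widetilde R-t^* .$$

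Up to a constant, $D$ is a signed sum of the errors $\hat r_T-R_T$. Proposition 3 and the triangle inequality give

$$P[D]=0,\qquad e^sP[D^2]\le C\,\Gamma^2e^{-\hat\gamma/2}\zeta\le C\zeta. \tag{9}$$

We also have $V_{c,a}(b)=P[\widetilde R]+t^*$ and $|t^*|\le2^L\Gamma$.

**Second stage.** Condition on the first half, and form $A$ and $B$ from the second. Let $\Phi$ consist of the constant $1$ and the features of all pairs $(a,b^T)$ with $T\neq\emptyset$. Let $\mathcal G$ be the set of linear combinations of $\Phi$ whose coefficients have $\ell_1$-norm at most $\kappa=2^{L+3}L$. This radius does not depend on $\hat\gamma$.

The function $D$ has a representation of norm at most $2^{L+1}\Gamma$, and $\Gamma\le4Ls$. Hence $D/s\in\mathcal G$. Define

$$W_t=\min\{e^{-\widetilde R-t},\,2e^{2\hat\gamma L}\},\qquad\Psi(t)=\min_{g\in\mathcal G}\Big\{B[W_t(1-g)_+]+A[g+g^2]\Big\}.$$

The program is convex in $g$, and $\Psi$ is nonincreasing in $t$. The factor $(1-g)_+$ allows the program to discard samples on which the weight $W_t$ is much too large.

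**Proposition 4 (Location of the crossing).** *There is a constant $C_1$, depending only on $L$, such that*

$$\Psi(t^*+C_1\zeta)\le1-\zeta\qquad\text{and}\qquad\Psi(t^*-C_1\zeta)\ge1+\zeta .$$

**Proof of Theorem 2.** Evaluate $\Psi$ to within $\zeta/2$ on a grid of mesh $\zeta$ covering $[-2^L\Gamma-1,\,2^L\Gamma+1]$. Let $\hat t$ be the smallest grid point whose computed value is at most $1$. Proposition 4 and monotonicity give $|\hat t-t^*|\le(C_1+1)\zeta$. Return

$$\widehat V_c(b)=A[\widetilde R]+\hat t .$$

By Proposition 1, $|A[\widetilde R]-P[\widetilde R]|\le8\cdot2^L\Gamma\eta\le C\zeta$. The total error is thus at most $C\zeta$.

Each second-stage program has at most $2^LLK$ variables. Since $n/N\le4q^L$, its subgradients are bounded by $8q^Le^{2\hat\gamma L}+1+2\kappa$. The tolerances of both stages and the size of the grid do not depend on $p$ or $K$. Entropic descent gives total time $\widetilde O(pK^2)$. ∎

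### B.1 Accuracy of the minimizer

**Proof of Proposition 3.** Apply (8) to $\hat r$. It gives $\log Q[e^{-\bar\Delta}]\le7\Gamma\zeta'\le1$, and so

$$Q[\psi(\bar\Delta)]=Q[e^{-\bar\Delta}]-1\le14\Gamma\zeta' .$$

Since $|\bar\Delta|\le4\Gamma$, the lower bound on $\psi$ gives $Q[\bar\Delta^2]\le84\Gamma^2\zeta'$. The function $\bar\Delta^2$ is a combination of $1$, $\varphi_k$ and $\varphi_k\varphi_{k'}$ with coefficient norm at most $16\Gamma^2$. By (7),

$$\operatorname{Var}_P(\Delta)\le P[\bar\Delta^2]\le Q[\bar\Delta^2]+32\Gamma^2\zeta' .\qquad∎$$

### B.2 Location of the crossing

**Proof of Proposition 4.** Fix $x\in(0,1/2]$. The constants below do not depend on $x$.

*Upper bound at $t=t^*+x$.* For all real $z$,

$$e^z(1-z/s)_+\le1+(1-1/s)z+e^sz^2. \tag{10}$$

For $z>s$ the left side vanishes and the right side is positive. For $z\le s$, the second derivative of $e^z(1-z/s)$ is at most $e^z(s-z)/s\le e^s$, and (10) follows from Taylor's theorem at $0$.

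Take $g=D/s$ and $U=W_t(1-g)_+$. Then $0\le U\le2(1+\kappa)e^{2\hat\gamma L}$ and $e^RW_t\le e^{D-x}$. By (9) and (10),

$$P[e^RU]\le e^{-x}(1+C\zeta)\le2 .$$

Proposition 1, applied to $U/2$, gives $B[U]\le e^{-x}+C\zeta$. Since $|g|\le\kappa$, it also gives $A[g+g^2]\le P[g+g^2]+C\zeta\le C\zeta$. Therefore

$$\Psi(t^*+x)\le1-x/2+C\zeta .$$

*Lower bound at $t=t^*-x$.* Let $z=D+x$, and let $m$ be $z$ clipped to $[-1,1]$. Since $e^{-R}\le e^{2\hat\gamma L}$,

$$W_t\ge e^{-R}\min\{e^z,2\}\ge e^{-R}(1+m)\ge0 .$$

Apply (6) to the fixed functions $(1+m)\varphi/2$ with $\varphi\in\Phi$. By linearity, for all $g\in\mathcal G$ simultaneously,

$$B[W_t(1-g)_+]\ge B[e^{-R}(1+m)(1-g)]\ge A[(1+m)(1-g)]-C\zeta .$$

Pointwise,

$$(1+m)(1-g)+g+g^2=1+m-mg+g^2\ge1+m-m^2/4 .$$

One more application of Proposition 1 gives $\Psi(t)\ge1+P[m-m^2/4]-C\zeta$. Checking the cases $|z|\le1$, $z>1$ and $z<-1$ shows that $m-m^2/4\ge z-z^2$. By (9),

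$$\Psi(t^*-x)\ge1+x-x^2-P[D^2]-C\zeta\ge1+x/2-C\zeta .$$

Choosing $x=C_1\zeta$ with $C_1$ large proves both claims. ∎

## C The fast variant

We again use two halves of size $n$. The first supplies the anchors and the single-site estimates below. Write $[r]$ for $r$ clipped to $[-2\gamma,2\gamma]$, and let $\omega=e^{2\gamma}$.

**Proposition 5 (Single-site estimates).** *Fix a vertex $i$ and letters $u\ne v$. Let $R$ and $\mathcal F_{u,v}$ be defined with $c=\{i\}$. If $n\ge400\Gamma^2\omega\ell$, one can compute $\bar r\in\mathcal F_{u,v}$ in time $O(nK)$ such that, with probability at least $1-e^{-\ell}$,*

$$\sum_y\mu(u,y)\,\psi\big([\bar r(y)]-R(y)\big)\le\mathcal E:=84\,\Gamma\sqrt{\omega\ell/n}. \tag{11}$$

**Proof of Theorem 3.** Fix $c$, its anchor $a$, and $b$. Join $a$ to $b$ by a path $a=a^0,\dots,a^d=b$ with $d\le L$ that changes one variable at each step. Let $R_j(y)=H(a^j,y)-H(a^{j-1},y)$. Let $\hat r_j(y)$ be the clipped single-site estimate for step $j$, with the other variables set as in $(a^{j-1},y)$.

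Put $\Delta_j=\hat r_j-R_j$, $\hat r=\sum_j\hat r_j$ and $\Delta=\hat r-R=\sum_j\Delta_j$. Using the second half, return

$$\widehat V_c(b)=A[\hat r]+B[e^{-\hat r}]-1 .$$

Its population counterpart is $P[\hat r]+P[e^{-\Delta}]-1=V_{c,a}(b)+P[\psi(\Delta)]$.

*Bias.* For an absolute constant $C$,

$$(e^{-z/2}-1)^2\le\psi(z)\le C(1+|z|)(e^{-z/2}-1)^2. \tag{12}$$

The first inequality holds because the difference equals $2\psi(z/2)$. The second holds because the ratio of its two sides is continuous and has finite limits at $0$ and $\pm\infty$.

Define

$$\nu_j(y)=\mu(a,y)e^{-\Delta_1-\dots-\Delta_j}=\mu(a^j,y)e^{-\hat r_1-\dots-\hat r_j}\le\omega^j\mu(a^j,y).$$

By (12),

$$\sum_y\big(\sqrt{\nu_j}-\sqrt{\nu_{j-1}}\big)^2\le\omega^{j-1}\sum_y\mu(a^{j-1},y)\,\psi(\Delta_j)\le\omega^{L-1}\mathcal E,$$

since the last sum consists of some of the nonnegative terms in (11). The triangle inequality in $\ell_2$ and the heaviness of $a$ give

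$$P[(e^{-\Delta/2}-1)^2]\le h:=2q^LL^2\omega^{L-1}\mathcal E=168\,L^2q^L\,\Gamma\,e^{(2L-1)\gamma}\sqrt{\ell/n}.$$

As $|\Delta|\le4\gamma L$, (12) yields $0\le P[\psi(\Delta)]\le C(1+4\gamma L)h$. For $C_L$ large this is at most $\varepsilon/2$, and $h\le1$.

*Fluctuation.* We have $P[e^{-\Delta}]\le2+2h\le4$ and $|\hat r|\le2\gamma L$. Apply Proposition 1 to $U=e^{-\hat r}/4$ and to $A[\hat r]$. The estimate differs from its population counterpart by at most $(32e^{\gamma L}+16\gamma L)\eta$. This is at most $\varepsilon/2$, because $4L-2\ge2L$.

*Running time.* Fix a second-half sample $\sigma$ and a single-site estimate $\bar r$ at vertex $i$. For a set $S\not\ni i$ and $x\in\mathcal A_S$, define

$$\mathsf D_{S,x}F=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(x_T,\sigma_{\setminus T}).$$

Then $\mathsf D_{S,x}\varphi_k=0$ unless $S\subseteq\partial k$. One pass over the basis functions at $i$ therefore tabulates all nonzero values $\mathsf D_{S,x}\bar r$ in $O_{q,L}(K)$ operations. By Möbius inversion,

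$$\bar r(x_S,\sigma_{\setminus S})=\sum_{T\subseteq S}\mathsf D_{T,x_T}\bar r .$$

Each value $\hat r_j(y)$ thus costs at most $2^L$ table lookups. The total is $O_{q,L}(npK)$ operations and lookups. ∎

**Proof of Proposition 5.** Let $\tau=\sqrt{\ell/(n\omega)}$, so that $20\Gamma\tau\omega\le1$. Maintain a probability distribution on the functions $\pm\Gamma\varphi_k$, initially uniform. Let $r_t$ be its mean before sample $t$. On that sample compute

$$\xi_t=\mathbf 1\{\sigma_i^{(t)}=u\}-\mathbf 1\{\sigma_i^{(t)}=v\}\,e^{-[r_t(y^{(t)})]} .$$

Multiply the weight of $\pm\Gamma\varphi_k$ by $\exp(\mp\tau\xi_t\varphi_k(y^{(t)}))$ and renormalize. Return $\bar r=\frac1n\sum_tr_t$.

Set

$$X_t=\frac\tau\Gamma\,\xi_t\,(r_t-R)(y^{(t)})-\tau^2\xi_t^2 .$$

We use $e^{-z}\le1-z+z^2$ for $|z|\le1$. It shows that the normalizing factor at step $t$ is at most $\exp(-\tau\xi_tr_t(y^{(t)})/\Gamma+\tau^2\xi_t^2)$. The product of these factors is at least the unnormalized final weight of any one function. Taking logarithms and averaging over a representation of $R$ as a convex combination gives

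$$\sum_tX_t\le\log2K\le\ell .$$

Let $\mathbb E_t$ denote expectation given the earlier samples. Since $|X_t|\le3\tau|\xi_t|\le1$,

$$\mathbb E_te^{-X_t}\le\exp\big(-\mathbb E_tX_t+9\tau^2\mathbb E_t\xi_t^2\big).$$

Hence $\exp\sum_t(\mathbb E_tX_t-X_t-9\tau^2\mathbb E_t\xi_t^2)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$\sum_t\Big(\frac\tau\Gamma G_t-10\tau^2\,\mathbb E_t\xi_t^2\Big)\le2\ell, \tag{13}$$

where

$$G_t=\mathbb E_t\big[\xi_t\,(r_t-R)(y^{(t)})\big]=\sum_y\mu(u,y)\big(1-e^{R-[r_t]}\big)(r_t-R).$$

Because $|R|\le2\gamma$, the number $z=[r_t]-R$ lies between $0$ and $r_t-R$. Also $e^{-z}\le3+z(1-e^{-z})$, as one checks separately for $z\ge-1$ and $z<-1$. Therefore

$$\mathbb E_t\xi_t^2\le1+\omega\sum_y\mu(u,y)e^{R-[r_t]}\le\omega(4+G_t).$$

Substituting in (13) gives $\frac\tau{2\Gamma}\sum_tG_t\le2\ell+40n\tau^2\omega=42\ell$. That is, $\frac1n\sum_tG_t\le\mathcal E$.

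For fixed $y$, let $\chi(r)=\int_R^r(1-e^{R-[x]})\,dx$. The integrand is nondecreasing and vanishes at $R$. So $\chi$ is convex and

$$\psi([r]-R)\le\chi(r)\le\big(1-e^{R-[r]}\big)(r-R).$$

Jensen's inequality for $\chi$ now gives (11). ∎

## D Proofs for structure and parameter estimation

### D.1 Reconstruction guarantees

**Proof of Theorem 4.** For exposed $c$, (3) gives $\widehat J_c-J_c=\Pi_c(\widehat V_c-V_{c,a})$. Each factor $1-\mathsf E_i$ has norm at most $2$ in the sup-norm, which proves case 1.

For case 2, both $\Pi_c$ and the least-squares fit are orthogonal projections for $\|\cdot\|_{\rm rms}$, and both fix $J_c$. The fitted table is thus within $\varepsilon$ of $J_c$ in that norm. Condition 1 gives $\|\widehat\theta_c-\theta_c^*\|_2\le\varepsilon/\sqrt\lambda$.

In either case, Step 3 keeps every member of $\mathbb S$ and no other exposed candidate. Any further candidate that it keeps lies strictly inside a member of $\mathbb S$. No member of $\mathbb S$ contains another, so the maximal kept sets are exactly $\mathbb S$. Finally, (5) follows from Theorem 1 with $\varepsilon=\sqrt\lambda\,\alpha/3$. ∎

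### D.2 Lower bound

**Lemma 1.** *Let $\mu_0$ and $\mu_j\propto\mu_0e^{\xi_j}$, $1\le j\le m$, have pairwise distinct structures. Suppose that $|\xi_j|\le1/2$ and $\mathbb E_{\mu_0}\xi_j^2\le v$. If an algorithm recovers each of these structures with probability at least $1-\delta$, where $\delta\le1/4$, then $n\ge\log(m/\delta)/(8v)$.*

**Proof.** Let $\Lambda(t)=\log\mathbb E_{\mu_0}e^{t\xi_j}$. For $t\in[0,1]$ the tilted measure has density at most $e$ with respect to $\mu_0$, so $\Lambda''(t)\le ev$. Thus

$$\mathrm{KL}(\mu_j\|\mu_0)=\Lambda'(1)-\Lambda(1)=\int_0^1t\Lambda''(t)\,dt\le2v .$$

For some $j$, the algorithm outputs the structure of $\mu_j$ with probability at most $\delta/m$ under $\mu_0$. Under $\mu_j$ this probability is at least $1-\delta$. The data-processing inequality gives

$$2nv\ge(1-\delta)\log(m/\delta)-\log2\ge\tfrac14\log(m/\delta).\qquad∎$$

**Proof of Theorem 5.** Use the alphabet $\{0,\dots,q-1\}$. Let $w$ equal $-1$ on $\lfloor q/2\rfloor$ letters including $0$, equal $+1$ on $\lfloor q/2\rfloor$ other letters, and vanish on the remaining letter if $q$ is odd. The basis consists of the functions $w(\sigma_i)$ and the functions $\mathbf 1\{\sigma_c=(0,\dots,0)\}$ with $|c|=L$.

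Set $\beta=2^L\alpha\le1/2$ and $h=\hat\gamma-\beta\ge\alpha$. Define

$$\mu_0\propto\exp\Big(h\sum_iw(\sigma_i)\Big),\qquad\xi_c=\beta\,\mathbf 1\{\sigma_c=(0,\dots,0)\}.$$

All these models satisfy (1). The structure of $\mu_0$ consists of all singletons. That of $\mu_c$ consists of $c$ and the singletons outside $c$. The intensities are $h\ge\alpha$ and $\beta(1-1/q)^L\ge\alpha$.

Under $\mu_0$ the variables are independent and $\mu_0(\sigma_i=0)\le e^{-2h}/\lfloor q/2\rfloor\le3e^{-2h}/q$. Hence

$$\mathbb E_{\mu_0}\xi_c^2\le\beta^2(3e^{-2h}/q)^L\le(12e)^L\alpha^2q^{-L}e^{-2\hat\gamma L}.$$

Lemma 1 with $m=\binom pL\ge p$ gives the bound.

For $q=2$ we have $\xi_c=\alpha\prod_{i\in c}(1-w(\sigma_i))$. Its monomial coefficients contribute $\beta/2$ to the width at each vertex of $c$. The same models are therefore admissible in the monomial basis, with the same structures.

For Ising models without fields, group the spins into $\lfloor p/2\rfloor$ pairs $(i,i')$ and let $h=\hat\gamma-2\alpha$. Take

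$$\mu_0\propto\exp\Big(h\sum_{(i,i')}\sigma_i\sigma_{i'}\Big),\qquad\xi_{ij}=\alpha(\sigma_i-\sigma_{i'})(\sigma_j-\sigma_{j'}),$$

with one perturbation for every two distinct pairs. These models have distinct graphs, degree at most three, width at most $\hat\gamma$, and nonzero couplings of magnitude at least $\alpha$. Moreover $|\xi_{ij}|\le4\alpha\le1/2$ and

$$\mathbb E_{\mu_0}\xi_{ij}^2\le16\alpha^2e^{-4h}\le16e\,\alpha^2e^{-4\hat\gamma}.$$

Lemma 1 applies with $m=\binom{\lfloor p/2\rfloor}2\ge p$. ∎

## E Application to special cases

### E.1 Binary models in the monomial basis

Let $f_c=\prod_{i\in c}\sigma_i$ with $\sigma_i=\pm1$ and $1\le|c|\le L$. Then $J_c=\theta_c^*f_c$, both intensities equal $|\theta_c^*|$, and Condition 1 holds with $\lambda=1$. Also $K\le p^{L-1}$. Theorems 1, 3 and 4 give the first two rows of Table 1.

In an Ising model every pair is exposed. All couplings are therefore estimated with no lower bound on the couplings or the fields.

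**Proof of Corollary 1.** If $q\le p$ and $K\le(pq)^L$, then $\ell=O_L(\log(p/\delta))$. This includes the monomial basis. Theorem 2 with $\varepsilon=2^{-L}\alpha/3$ and case 1 of Theorem 4 give the upper bounds. Theorem 5 gives the lower bounds. ∎

### E.2 Arbitrary alphabets in the indicator basis

For $1\le|c|\le L$ and $u\in\mathcal A_c$, let

$$f_{c,u}=\prod_{i\in c}\big(\mathbf 1\{\sigma_i=u_i\}-1/|\mathcal A_i|\big).$$

As in [10], the parameters are restricted to $\mathcal Y_c=\{x:\Pi_cx=x\}$. For $x\in\mathcal Y_c$, the table $\sum_ux_u\Pi_cf_{c,u}$ equals $x$. Condition 1 thus holds with $\lambda=q^{-L}$, and $K\le p^{L-1}q^L$. Taking $\varepsilon=q^{-L/2}\alpha/3$ in Theorems 1 and 3 and applying Theorem 4 gives the remaining rows of Table 1.
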